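\documentclass[12pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate,xspace,hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{claim}[lemma]{Claim}

\newcommand{\PoA}{\textsc{PoA}\xspace}
\newcommand{\PoS}{\textsc{PoS}\xspace}
\newcommand{\qPoA}{q\text{-}\textsc{PoA}}
\newcommand{\qPoS}{q\text{-}\textsc{PoS}}
\newcommand{\ind}{\textsc{independent-logit}}
\newcommand{\asy}{\textsc{logit}}

\title{Two simultaneous revisions make the logit-response\\ price of stability linear in multicast network design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In undirected multicast network design games with $n$ players, Nash equilibria can cost $n$ times the optimum. If the players follow logit response one at a time, the states selected at vanishing noise are known to cost only $O(\log\log n)$ times the optimum. We prove that no other schedule has a comparable guarantee. For every fixed revision process on $n\geq 5$ players in which each player can revise alone and some two can revise in the same step, the price of stability of the selected states lies between $n-3$ and $n$. This holds on instances where one-at-a-time revisions select an almost optimal network. For congestion games, over any class of cost functions containing the linear ones, we show that the price of stability under independent revisions equals the classical price of anarchy.
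\end{abstract}

\section{Introduction}
A network built by selfish players usually has many equilibria, and their costs can be very different. The \textsc{price of anarchy (\PoA)} \cite{KP09} and the \textsc{price of stability (\PoS)} \cite{ADK08} give the two ends of this range, relative to the optimum. In network design with fair cost sharing the first is $n$, the number of players, and the second is at most logarithmic \cite{ADK08}. With such a gap, everything depends on which equilibrium the players select.

Noisy best response offers a prediction. Players make occasional mistakes, and costly mistakes are exponentially less likely than cheap ones. As the noise vanishes, the system spends almost all of its time in the \emph{stochastically stable} states. Two schedules have received most of the attention:
\begin{quote}
\emph{Logit dynamics \cite{Blu93}.} A single player revises in each step.

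\emph{Independent learning \cite{AN10}.} Any set of players may revise in the same step, for instance because each of them wakes up with a fixed probability.
\end{quote}
Logit dynamics selects the minimizers of the potential, and these are good. In undirected multicast games they cost at most $2\ln H_n+13=O(\log\log n)$ times the optimum, where $H_n$ is the harmonic number \cite{Mam26}. However, somebody has to ensure that two players never move at once.

Penna \cite{Pen15} asked how much of the benefit of noise remains without this coordination, and introduced the \ind~\PoA and \PoS to measure it. He determined both for load balancing. For network design he proved that the optimum is still selected on parallel links with a unique shortest link, and he gave an instance with a stable state of cost $5/3$ times the optimum. General networks and congestion games were left open.

\subsection{Our Contribution}
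We show that, in the worst case, essentially none of the benefit remains (Table~\ref{tbl:results}).
\begin{enumerate}
\item In \emph{network design games} with $n\geq5$ players, the \ind~\PoS is between $n-3$ and $n$. In fact there is a dichotomy over all fixed schedules in which each player can revise alone. Either two players never revise together and the $O(\log\log n)$ bound applies, or the price of stability is at least $n-3$ (Corollary~\ref{cor:dichotomy}).
\item In \emph{congestion games}, for every class of cost functions containing the linear ones, the \ind~\PoS equals the \PoA. Again one pair of players who can revise together is enough (Theorem~\ref{th:congestion}).
\end{enumerate}
Our network design games are those defined in \cite{Pen15}: the graph is undirected, there is a common terminal, and players sit at some of the nodes. They are called broadcast games there and multicast games in most other work. Our instances do use nodes without players.

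\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|}\hline
 & One at a time, & Worst Nash & Independent learning,\\
 & \emph{worst} stable state & equilibrium & \emph{best} stable state\\ \hline\hline
Multicast network design & $O(\log\log n)$ \cite{Mam26} & $n$ \cite{ADK08} & in $[n-3,n]$\\ \hline
Affine congestion & $\leq 2$ & $5/2$ \cite{AAE05,CK05} & $5/2$\\ \hline
Degree-$d$ congestion & $\leq d+1$ & $d^{\Theta(d)}$ \cite{AAE05,CK05} & equal to the \PoA\\ \hline
\end{tabular}
\caption{Worst-case ratios to the optimum. The last column is proved here. Polynomials have nonnegative coefficients, and the uncited bounds are the standard potential argument.}
\label{tbl:results}
\end{table}

The difficulty in the first result is that an expensive network is never hard to abandon. The players can move to the optimum with total regret at most $H_n$ times its cost, which is far less than the price of a bad network. The bad network must therefore be reached through many small changes, each more likely than every way back.

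In our instance $n-3$ players share one path. The graph is tiled with short cycles, and the likeliest change is to move the path across the next tile. Most tiles shorten the path very slightly. A few lengthen it by more, and these are crossed with the help of the other three players: when two of them move at once, the third steps onto an edge of the tile and lowers its price. The path thus keeps growing until it is almost $n-3$ times too long. The main technical step is a lower bound on the regret needed to leave any given path, valid for arbitrary simultaneous moves (Lemma~\ref{le:exit}).

\subsection{Further Related Work}
The cost of potential minimizers was studied in \cite{AS09} for congestion games, in \cite{KM13} for networks with a player at every node, and in \cite{MM15} for rings. Stochastic stability is used to refine the \PoA in \cite{CLPR08}, for imitation dynamics. That the selected states can depend on the schedule is shown in \cite{AN10}. Potential minimizers are recovered if the revision probability vanishes fast enough together with the noise \cite{MS12}. Here, as in \cite{AN10,Pen15}, the schedule is fixed.

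Earlier work has driven cost-sharing dynamics to bad states by means of an adversary. Balcan, Blum and Mansour \cite{BBM09} show that one Byzantine player can lead best-response dynamics from a cheap state to a much more expensive one. Our three extra players have a similar role, but they follow the same rule as everybody else, and our conclusion concerns the stationary distribution. Chawla et al.\ \cite{CNPSU16} reach polynomially inefficient equilibria of broadcast games through adversarial arrivals and departures. The effect of one deviating player on payoff-based learning is studied in \cite{SM26}.

We use two ideas from evolutionary game theory. Lemma~\ref{le:surgery} is a version of Ellison's step-by-step argument \cite{Ell00}. Lemma~\ref{le:exit} is akin to the finding of Hwang and Rey-Bellet \cite{HR17} that, in coordination games with positive feedback, the likeliest escape from a convention repeats one mistake.

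\subsection{Preliminary Definitions}
A \emph{revision process} is a probability distribution $q$ on sets of players. In each step a set $J$ is drawn from $q$. Every $i\in J$ then independently picks a strategy $\sigma$ with probability proportional to $e^{-\beta\, cost_i(\sigma,x_{-i})}$, where $x$ is the current state. Throughout, $q$ does not depend on $\beta$ and is \emph{regular}, meaning that $q(\{i\})>0$ for all $i$. It is \emph{sequential} if $q(J)=0$ whenever $|J|\geq2$. Two players \emph{can revise together} if both belong to some $J$ with $q(J)>0$. A state is \emph{stable} if its stationary probability has a positive limit as $\beta\to\infty$.

The \emph{regret} of a strategy at $x$ is its cost minus the cost of a best response. A transition from $x$ to $y$ is feasible if some $J$ with $q(J)>0$ contains every $i$ with $x_i\neq y_i$. Its \emph{waste} is the minimum, over such $J$, of the total regret at $x$ of the strategies $y_i$, $i\in J$. A \emph{run} is a sequence of feasible transitions, and $d(x,y)$ is the least total waste of a run from $x$ to $y$. The \emph{stochastic potential} $W(x)$ is the least total waste of a spanning tree of feasible transitions directed towards $x$.

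\begin{theorem}[\cite{AN10,You93}]\label{th:tree}
The stable states are the minimizers of $W$. If $x$ is stable and $d(x,y)=0$, then $y$ is stable and $d(y,x)=0$.
\end{theorem}

For an instance $I$, let $\qPoA(I)$ and $\qPoS(I)$ be the largest and the smallest social cost of a stable state, divided by the optimum. For a class of games we take the supremum over its instances. We write \asy\ in place of $q$ for sequential processes, and \ind\ when $q$ has full support. All our games are exact potential games \cite{Ros73}, so sequential processes select the potential minimizers \cite{Blu93,AN10}. Best responses lead from any state to a Nash equilibrium with zero waste. Hence, as observed in \cite{Pen15},
\begin{equation}\label{eq:upper}
\qPoS\leq\PoA .
\end{equation}

We compare stochastic potentials with the next lemma, proved in Appendix~\ref{app:surgery}.

\begin{lemma}\label{le:surgery}
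Let $X$ be a set of states that can be reached from every state with zero waste. Let $x,y\in X$ be distinct, and suppose that $d(y,y')\geq\rho$ for all $y'\in X\setminus\{y\}$. Then $W(y)+\rho\leq W(x)+d(x,y)$.
\end{lemma}

\section{Network Design Games}
We are given an undirected graph with edge lengths $c_e>0$ and a terminal $t$. Each player chooses a simple path from her source to $t$. The \emph{price} of an edge $e$ for a player is $c_e/(h+1)$ when $h$ other players use it, and she pays the total price of her path. The social cost is the total length of the edges in use. For a set $A$ of edges, $|A|$ denotes its total length.

\begin{theorem}\label{th:main}
For every $n\geq5$ and $\varepsilon\in(0,1]$ there is a network design game $I$ with $n$ players such that
\[
\asy~\PoA(I)\leq1+\varepsilon\qquad\text{and}\qquad\qPoS(I)\geq n-3-\varepsilon
\]
for every regular $q$ in which players $1$ and $2$ can revise together. The number of edges is polynomial in $n$ and $1/\varepsilon$, and both bounds persist under all sufficiently small changes of the edge lengths.
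\end{theorem}

In particular, the lower bound does not depend on exact ties between strategies. By renaming the players, and using \eqref{eq:upper}, the bound $\PoA\leq n$ of \cite{ADK08} and \cite[Theorem~1]{Mam26}, we obtain the dichotomy.

\begin{corollary}\label{cor:dichotomy}
Consider network design games with $n\geq5$ players and a regular process $q$. If $q$ is sequential, then $\qPoA\leq2\ln H_n+13$. Otherwise, and in particular for independent learning,
\[
n-3\leq\qPoS\leq n .
\]
\end{corollary}

In the rest of the section we fix $q$ as in Theorem~\ref{th:main}.

\subsection{The Instance}
Players $1,2,3$ form the \emph{engine}. The other $N=n-3$ players form the \emph{crowd} and have a common source $s$. Let $T=\lceil N/2\rceil$, so that $T<N$, and set
\[
L=\frac{1000n^2}{\varepsilon},\qquad \eta_0=\frac1{100n^2},\qquad \eta_1=\frac{\eta_0}{n^2},\qquad \Delta=\frac{\eta_1}{10n},\qquad \theta=\frac{\Delta}{24NL}.
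\]
Suppose that the crowd players, one after another, drop edges of total length $\omega$ from their common path and add unused edges of total length $\alpha$. The $j$th of them increases her cost by
\[
g_j(\alpha,\omega)=\frac{\alpha}{j}-\frac{\omega}{N+1-j}.
\]
If an added edge of length $\eta_1$ already has one other user, she saves $\eta_1/(j(j+1))$. Writing $z^+=\max\{z,0\}$, we therefore define
\[
B(\alpha,\omega)=\sum_{j=1}^T g_j(\alpha,\omega)^+,\qquad
B^*(\alpha,\omega)=\sum_{j=1}^T\Big(g_j(\alpha,\omega)-\frac{\eta_1}{j(j+1)}\Big)^+ .
\]
Both are nondecreasing in $\alpha$ and nonincreasing in $\omega$. Let $B_0=B(1,1)$ and $B_1=B(1-\theta,1+\theta)$. Then $1/2\leq B_0<N$ and $0<B_0-2\theta N\leq B_1<B_0$. Since $\sum_{j\leq T}1/(N+1-j)\leq1$, we have
\begin{equation}\label{eq:B}
B(\alpha,\omega)\geq\alpha B_0-(\omega-\alpha)^+,\qquad B^*(\alpha,\omega)\geq B(\alpha,\omega)-\eta_1 .
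\end{equation}
Fix $\nu\in[2\Delta,2\eta_1]$ such that
\begin{equation}\label{eq:nu}
B^*(1+\nu+\Delta,\,1+\nu)=B_1 .
\end{equation}
It exists by continuity. At $\nu=2\Delta$ the left side is at most $B_0-\eta_1/2+3\Delta N<B_1$, and at $\nu=2\eta_1$ it is at least $B_0$ by \eqref{eq:B}.

\paragraph*{Rows and ladders.}
The crowd's graph $G$ contains $s$--$t$ paths $R_0,\dots,R_K$, called \emph{rows}, of lengths $L_0,\dots,L_K$. All rows with $k\equiv0\pmod3$ end with the same edge $e_0=t_0t$, of length $\eta_0$. All rows with $k\equiv1\pmod 3$ end with the same edge $e_1=t_1t$, of length $\eta_1$. Apart from this, rows meet only at $s$ and $t$. The \emph{position} of a point on a row is its distance from $s$ along that row.

Let $L_0=L$. Given $L_k$, put $m=\lfloor3L_k\rfloor$ and
\[
(L_{k+1},\,p)=\begin{cases}(L_k+\Delta-2\theta m,\ \ L_k-1-\nu)&\text{if }k\equiv0\pmod3,\\
(L_k-2\theta(m+1),\ \ L_k-1-\theta)&\text{otherwise.}\end{cases}
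\]
Let $r=1-\theta m-p/m$ and $p_i=i(1-r-\theta i)$, so that $p_0=0$ and $p_m=p$. \emph{Ladder} $k$ consists of $m$ edges called \emph{rungs}. For $1\leq i\leq m$, rung $i$ has length $r+2\theta i$ and joins position $p_i$ of $R_k$ (its lower end) to position $p_i+r$ of $R_{k+1}$ (its upper end). The nodes of $G$ are $s,t,t_0,t_1$ and the ends of the rungs. We stop at the first $K$ with $L_K\geq N(L-n)$.

In every ladder $2\theta(m+1)\leq\Delta/4$. Hence $|L_{k+1}-L_k|\leq\Delta$, all $L_k\geq L$, and three consecutive ladders increase the length by at least $\Delta/4$. So $G$ has polynomial size. The length increases only when $k\equiv0\pmod 3$, so $K\equiv1\pmod3$ and $e_0\notin R_K$. Also $1/3-1/L\leq p/m\leq1/3$. Thus every rung has length within $0.001$ of $2/3$, and every $p_{i+1}-p_i$ is within $0.001$ of $1/3$.

\paragraph*{Main paths and faces.}
From now on a \emph{path} is a simple $s$--$t$ path of $G$. For $1\leq i\leq m$, let $P_{k,i}$ follow $R_k$, cross rung $i$ of ladder $k$, and continue along $R_{k+1}$. Its length is $L_{k+1}+2\theta i$. Put $P_{k,m+1}=R_k$ and $P_{k,0}=R_{k+1}$. These are the \emph{main paths} of ladder $k$, and each of them satisfies
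\begin{equation}\label{eq:main-length}
|P_{k,i}|\leq L_k+\Delta\leq N(L-n+1).
\end{equation}
For $0\leq i\leq m$, the change from $P_{k,i+1}$ to $P_{k,i}$ is a \emph{flip}. The edges it drops and the edges it adds are the \emph{old side} and the \emph{new side} of a cycle $F_i$, called a \emph{face}. The face $F_m$ of a ladder with $k\equiv0\pmod3$ is \emph{special}, and all other faces are \emph{ordinary}. The definitions give the following lengths:
\[
\begin{array}{l|cc}
 &\text{old side}&\text{new side}\\ \hline
\text{ordinary face}&1+\theta&1-\theta\\
\text{special face}&1+\nu&1+\nu+\Delta
\end{array}
\]
A special face has $e_0$ on its old side and $e_1$ on its new side. No ordinary face contains both edges. Successive flips lead from any main path to $R_K$.

A \emph{detour} of a path $P$ is a path $Z$ obtained by replacing one subpath of $P$ with a new subpath that meets $P$ only at its two ends. The dropped and the added edges form the \emph{cycle} of the detour. For any two paths $P\neq Z$ we write $\alpha=|Z\setminus P|$ and $\omega=|P\setminus Z|$. The following properties of $G$ are verified in Appendix~\ref{app:geometry}.

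\begin{lemma}\label{le:geometry}
\begin{enumerate}[(i)]
\item Every cycle of $G$ is a face or has length at least $5/2$.
\item Every path that is not a row has a detour with $\alpha\leq1-\theta$ and $\omega\geq1+\theta$.
\item Let $P$ be a main path of ladder $k$, and let $Q$ be a path with $h$ rungs outside ladder $k$. Then either $|P|-|Q|\leq(h+2)\Delta$, or $Q$ has a subpath of length at least $L-1$ that shares no edge with any main path of ladder $k$.
\end{enumerate}
\end{lemma}

\subsection{The Engine}
We add to $G$ the sources $v_1,v_2,v_3$ of the engine players, three nodes $a,b,z$, and the following edges, where $\Lambda=100n$:
\[
\begin{array}{ccccccccc}
v_1a&v_1b&v_2b&v_2t_0&v_3a&v_3t_1&az&bz&zt\\ \hline
\Lambda+n&\Lambda&\Lambda&\Lambda+10n-\frac{\eta_0}{N+1}&\Lambda&\Lambda+9n&4n&6n&12n
\end{array}
\]
This completes the instance $I$. The \emph{home} strategies of players $1,2,3$ are $v_1azt$, $v_2bzt$ and $v_3azt$. Player $1$ is \emph{away} if she plays $v_1bzt$. Players $2$ and $3$ are \emph{away} if they take $v_2t_0$ and $v_3t_1$, respectively, followed by a \emph{route} to $t$ inside $G$. The routes $e_0$ and $e_1$ are \emph{direct}. Any other route begins with a row edge of length more than $0.3$. Its price exceeds $0.3/n>\eta_0$, so the direct route is always the cheapest.

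Call a strategy \emph{tame} if it is a path of $G$ (for the crowd) or a home or away strategy (for the engine). A state is tame if all its strategies are. For tame states, the table gives the cost of being away minus the cost of being home. The columns list the status of the other two engine players, in increasing order of their names. Here $\pi_2$ is the price of player $2$'s route minus $\eta_0/(N+1)$, and $\pi_3$ is the price of player $3$'s route.
\begin{equation}\label{eq:engine}
\begin{array}{c|cccc}
\text{player}&\text{home, home}&\text{away, home}&\text{home, away}&\text{away, away}\\ \hline
1&0&3n&-2n&n\\
2&\pi_2&3n+\pi_2&-2n+\pi_2&n+\pi_2\\
3&3n+\pi_3&n+\pi_3&n+\pi_3&-n+\pi_3
\end{array}
\end{equation}
Let $x_P$ be the state in which the whole crowd uses the path $P$ and the engine is home.

\begin{lemma}\label{le:engine}
\begin{enumerate}[(i)]
\item At a tame state, every strategy that is not tame has regret more than $n$. Every Nash equilibrium is tame.
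\item If $Q$ is a best response of a crowd player at a tame state $x$, then $d(x,x_Q)=0$. Hence every state has a zero-waste run to some $x_Q$.
\item Suppose that $e_0\in P$ and that $P$ is a best response of the crowd players at $x_P$. Then a zero-waste run leads from $x_P$ to a tame state in which the crowd uses $P$, player $2$ is home, and player $3$ uses the route $e_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A strategy that is not tame passes through the source $v_i$ of another player and uses both edges at $v_i$. At a tame state one of these is unused and has price at least $\Lambda$. A crowd player can only leave $G$ at $t_0$ or $t_1$, where she could finish at price at most $\eta_0$. An engine player would pay at least $2\Lambda$, and she always has a strategy of cost at most $\Lambda+18n$. This proves the first statement.

In any state, a crowd player who leaves $G$ pays at least $\Lambda/n>\eta_0$ from that point on, so none does in a Nash equilibrium. The edges at $v_1,v_2,v_3$ are then paid by the engine, whose total cost is at most $3\Lambda+54n<4\Lambda$. So only three of them are used, and the state is tame.

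(ii) By (i), $Q$ is a path of $G$. Let the given player adopt $Q$. Any other crowd player now faces the strategies that the first one faced, with one path replaced by $Q$. This does not raise prices on $Q$ or lower them elsewhere, so $Q$ is a best response for her too. In this way the whole crowd adopts $Q$.

By \eqref{eq:engine} the following moves are now best responses. If players $1$ and $2$ are both away, player $1$ goes home. Then players $3$, $1$, $2$ go home in this order. In the last move $\pi_2\geq0$, because a route from $t_0$ has length at least $\eta_0$ and its edges have at most $N+1$ users. For the second statement, first reach a Nash equilibrium by best responses.

(iii) The direct route has $\pi_2=0$. So everybody plays a best response at $x_P$, and going away is also a best response for players $1$ and $2$. Select a set $J$ containing both, with $q(J)>0$. They go away, and the other members of $J$ keep their strategies. Then player $3$ goes away along $e_1$, and then player $2$ goes home. Both moves are best responses by the last column of \eqref{eq:engine}.
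\end{proof}

Part (iii) is the only place where we use a simultaneous move.

\subsection{The Waste of Leaving a Path}
A pair $(P,Z)$ of distinct paths is \emph{helped} if $e_0\in P$ and $e_1\in Z$. Let $g_j(P,Z)$ be $g_j(\alpha,\omega)$, reduced by $\eta_1/(j(j+1))$ if the pair is helped. This is decreasing in $j$, since $\alpha\geq\eta_1$ for a helped pair. Let $\tau(P,Z)$ be the number of positive terms among $g_1(P,Z),\dots,g_T(P,Z)$. Their sum is the \emph{barrier} $B(P,Z)$, which equals $B^*(\alpha,\omega)$ for a helped pair and $B(\alpha,\omega)$ otherwise. By \eqref{eq:nu}, \emph{every flip has barrier $B_1$}. Define
\[
\rho(P)=\min\Big\{B_0,\ \min_{Z\neq P}B(P,Z)\Big\}.
\]
We show that no combination of different deviations, simultaneous moves and engine moves leaves $P$ more cheaply than this.

\begin{lemma}\label{le:exit}
For all paths $P\neq Q$ we have $d(x_P,x_Q)\geq\rho(P)$.
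\end{lemma}

\begin{proof}
We may assume $\rho(P)>0$. Consider a run from $x_P$ to $x_Q$ of waste less than $B_0$. All its states are tame, by Lemma~\ref{le:engine}(i). A \emph{departure} is a revision in which a crowd player changes her strategy to a path other than $P$. There are at least $N$ departures. List the chosen paths as $Z_1,Z_2,\dots$ in order of time, breaking ties arbitrarily, and let $\tau_i=\tau(P,Z_i)\in\{1,\dots,T\}$.

Let $\ell\leq T$ be the first index with $\sum_{i\leq\ell}1/\tau_i\geq1$. We keep only the first $\ell$ departures. Give them weights $w_1=\dots=w_{\ell-1}=1$ and $w_\ell\in(0,1]$ such that $\sum_i w_i/\tau_i=1$. For an edge $e$ of $G$, let $y_e$ be the total weight of the departures with $e\in P\triangle Z_i$. Let $U_e$ be the piecewise linear function on $[0,T]$ with $U_e(0)=0$ whose slope on $[h-1,h]$ is
\[
-\frac{c_e}{N+1-h}\ \text{ if }e\in P,\qquad \frac{c_e}{h+1}\ \text{ if }e=e_1\text{ and }e_0\in P,\qquad\frac{c_e}{h}\ \text{ otherwise.}
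\]
Each $U_e$ is concave, and $\sum_{e\in P\triangle Z_i}U_e(\tau_i)=B(P,Z_i)$.

\begin{claim}\label{cla:waste}
The waste of the run is at least $\sum_eU_e(y_e)$.
\end{claim}

\begin{proof}[Proof of Claim]
The regret of departure $i$ is at least
\[
w_i\,\big(\text{price of }Z_i\setminus P\ -\ \text{price of }P\setminus Z_i\big),
\]
with prices taken in the state before its step. We add up these terms edge by edge. Consider the $h$th departure with $e\in P\triangle Z_i$. If $e\in P$, at most $h-1$ other crowd players avoid $e$, so its price is at most $c_e/(N+1-h)$. If $e\notin P$, at most $h-1$ other crowd players use $e$. Hence $e$ contributes at least $U_e(y_e)$, unless $e\notin P$ and an engine player uses it.

A \emph{visit} is a revision, in a step before that of departure $\ell$, in which player $2$ or $3$ changes to an away strategy. If there is no visit we are done. Otherwise there are three cases.

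\emph{Case 1: some visit has an indirect route.} The regret of such a visit is at least the price of its route minus $\eta_0$. We add these regrets to our sum. Let $e\neq e_0,e_1$ lie on the routes of $f$ visits. If $e\notin P$, merge these visits, in order of time, with the departures that use $e$. The $h$th of them pays at least $c_e/\min\{h,n\}$ for $e$, and only the last can have weight below one. Together they contribute at least $U_e(y_e)+fc_e/n$. The same bound holds for $e\in P$, since every price of $e$ is at least $c_e/n$. So each indirect visit leaves a surplus of at least $0.3/n-\eta_0>T\eta_0$. This covers the terms $U_e(y_e)$ with $e\in\{e_0,e_1\}\setminus P$, whose sum is at most $T\eta_0$.

\emph{Case 2: all visits are direct and $e_0\in P$.} The only edge of $G$ outside $P$ that the engine uses is $e_1$, and only player $3$ uses it. The definition of $U_{e_1}$ allows for this.

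\emph{Case 3: all visits are direct and $e_0\notin P$.} While player $2$ is home, a visit of player $3$ has regret at least $n>B_0$. So the first visit is made by player $2$ while player $3$ is home. By \eqref{eq:engine} its regret is at least the price of $e_0$ minus $\eta_0/(N+1)$. Merge this one visit with the departures that use $e_0$. No other engine player uses $e_0$, so the $h$th of them pays at least $\eta_0/h$, where $h\leq T+1$. This leaves a surplus over $U_{e_0}(y_{e_0})$ of at least
\[
\frac{\eta_0}{T+1}-\frac{\eta_0}{N+1}\geq\frac{\eta_0}{N(N+1)}\geq\eta_1 .
\]
The presence of player $3$ lowers the contribution of $e_1$ by at most $\sum_h\eta_1/(h(h+1))\leq\eta_1$, which the surplus covers.
\end{proof}

Now $y_e$ is a convex combination, with coefficients $w_i/\tau_i$, of the numbers $\tau_i$ (when $e\in P\triangle Z_i$) and $0$ (otherwise). By concavity,
\[
\sum_eU_e(y_e)\geq\sum_i\frac{w_i}{\tau_i}\sum_{e\in P\triangle Z_i}U_e(\tau_i)=\sum_i\frac{w_i}{\tau_i}B(P,Z_i)\geq\rho(P).\qedhere
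\]
\end{proof}

Next we identify the smallest barriers.

\begin{lemma}\label{le:barriers}
\begin{enumerate}[(i)]
\item If $P$ is not a row, then $\rho(P)=B(P,Z)\leq B_1$ for some path $Z$ with $|Z|<|P|$.
\item Every main path $P\neq R_K$ has $\rho(P)=B_1$, and $\rho(R_K)=B_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that the smallest barrier of $P$ is attained by a detour. Cut any path $Z\neq P$ at the nodes of $P$. The pieces outside $P$ define detours $Z_1,\dots,Z_f$ of $P$. Every edge of $P\setminus Z$ is dropped by at least one of them, and at most one is helped, which happens exactly when $(P,Z)$ is. Hence $g_j(P,Z)\geq\sum_ig_j(P,Z_i)$. Sum this over $j\leq\min_i\tau(P,Z_i)$. All terms on the right are positive, so $B(P,Z)\geq B(P,Z_i)$ for the minimizing $i$.

\begin{claim}\label{cla:longer}
A detour with $\alpha\geq\omega$ has barrier at least $B_1$, and at least $B_0$ if it is not helped.
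\end{claim}

\begin{proof}[Proof of Claim]
All cycles have length at least $2$, so $\alpha\geq1$, and \eqref{eq:B} settles the unhelped case. The cycle of a helped detour contains $e_0$ and $e_1$. If it is not a face, then $\alpha\geq5/4$ and the barrier is at least $\frac54B_0-\eta_1\geq B_0$. Otherwise it is a special face, and the dropped part runs back from $t$ along the old side. If it went beyond the old side, it would contain the rung and we would have $\omega>\alpha$. So $\omega\leq1+\nu$ and $\alpha\geq1+\nu+\Delta$, and \eqref{eq:nu} applies.
\end{proof}

Part (i) follows from this claim and Lemma~\ref{le:geometry}(ii).

For part (ii), recall that flips have barrier $B_1$ and that no detour of $R_K$ is helped. It remains to bound the detours $Z$ of a main path $P$ that have $\alpha<\omega$.

Suppose that the cycle of $Z$ is not a face, and apply Lemma~\ref{le:geometry}(iii) with $Q=Z$. In the second alternative, \eqref{eq:main-length} gives $g_1(P,Z)\geq(L-1)-\eta_1-(L-n+1)>B_0$. In the first we have $\alpha\geq h/2$, so $\omega-\alpha\leq(2\alpha+2)\Delta$. As $\alpha+\omega\geq5/2$, this forces $\alpha\geq1.2$. By \eqref{eq:B} the barrier is at least $\alpha B_0-(2\alpha+2)\Delta-\eta_1\geq B_0$.

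Suppose that the cycle is a face. Positions increase along $P$, so the dropped part lies within one side of the face. For an ordinary face this gives $\omega\leq1+\theta$ and $\alpha\geq1-\theta$, and the barrier is at least $B_1$. For a special face, $\omega>\alpha$ means that the dropped part lies in the new side. Then $e_0$ is added, the pair is not helped, and the barrier is at least
\[
B(1+\nu,1+\nu+\Delta)\geq(1+\nu)B_0-\Delta\geq B_0 .
\]
Finally, $R_K$ shares length less than $1$ with every face, so for $P=R_K$ the cycle cannot be a face.
\end{proof}

\subsection{The Stable States}
The bound of Lemma~\ref{le:exit} is attained by runs that make progress towards $R_K$.

\begin{lemma}\label{le:progress}
\begin{enumerate}[(i)]
\item If $P$ is not a row, then $d(x_P,x_Q)\leq\rho(P)$ for some path $Q$ with $|Q|<|P|$.
\item If a flip changes $P$ into $Z$, then $d(x_P,x_Z)\leq\rho(P)$.
\end{enumerate}
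\end{lemma}

\begin{proof}
Suppose that $P$ is a best response of the crowd players at $x_P$, and let $Z\neq P$ satisfy $g_{T+1}(P,Z)\leq0$. Consider the following run from $x_P$. If $(P,Z)$ is helped, first put player $3$ on $e_1$ by Lemma~\ref{le:engine}(iii). Then, as long as $P$ is the unique best response of the crowd players on $P$, move one of them to $Z$.

The $i$th move has waste $g_i(P,Z)>0$, so we stop after $j\leq\tau(P,Z)<N$ moves. At that point some $Q\neq P$ is a best response of a player on $P$. By Lemma~\ref{le:engine}(ii),
\begin{equation}\label{eq:run}
d(x_P,x_Q)\leq\sum_{i\leq j}g_i(P,Z)\leq B(P,Z).
\end{equation}
For this player, the price per unit of length is
\begin{equation}\label{eq:prices}
\frac1N\text{ on }P\cap Z,\qquad\frac1{N-j}\text{ on }P\setminus Z,\qquad\frac1{j+1}\text{ on }Z\setminus P,\qquad1\text{ elsewhere in }G,
\end{equation}
except that it is $1/(j+2)$ on $e_1\in Z\setminus P$ in the helped case.

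(i) If $P$ is not a best response at $x_P$, then a best response $Q$ has $|Q\setminus P|<|P\setminus Q|/N$, and $d(x_P,x_Q)=0$. Otherwise take $Z$ from Lemma~\ref{le:barriers}(i). It has $g_{T+1}(P,Z)<0$ because $\alpha<\omega$. By \eqref{eq:run} we only need to show $|Q|<|P|$.

If $j+1\geq N-j$, no edge of $Z$ has a higher unit price than an edge outside $Z$. Hence $|Q|\leq|Z|<|P|$. If $j+2\leq N-j$, unit prices are at most $1/(N-j)$ on $P$. Outside $P$ they are at least $1/(N-j)$, and strictly larger except possibly on $e_1$. Hence $|Q|\leq|P|$, and equality would require $Q\setminus P=\{e_1\}$ and $|P\triangle Q|=2\eta_1$. This is impossible, since $P\triangle Q$ contains a cycle.

(ii) Here $B(P,Z)=\rho(P)=B_1>0$. All barriers of $P$ are thus positive, and $P$ is a best response at $x_P$. The number $1/i-1/(N+1-i)$ is at least $1/N^2$ for $i\leq N/2$ and at most $-1/N^2$ for $i=T+1$. It differs from $g_i(P,Z)$ by at most $6\eta_1<1/N^2$. So the run above is defined, and $\tau(P,Z)\geq\lfloor N/2\rfloor$. By \eqref{eq:run} and Lemma~\ref{le:exit} it cannot stop early, that is, $j=\tau(P,Z)$. It suffices to show that every path $Q\neq P,Z$ then has a higher price than $Z$.

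Apply Lemma~\ref{le:geometry}(iii) to $Z$ and $Q$, for the ladder of the flip. In the second alternative $Q$ has price at least $L-1$, while $Z$ has price at most $|Z|/N+2\leq L-n+3<L-1$.

In the first alternative let $\varphi=|Q\setminus(P\cup Z)|$, so that $\varphi\geq h/2$. We also have $\varphi\geq1/2$. Indeed, if $Q$ has no rung outside $P\cup Z$, then it traverses from end to end a stretch of a row left uncovered by $P\cup Z\cup\{e_0,e_1\}$, and all these stretches are longer than $0.99$. Therefore $|Z|-|Q|\leq6\Delta\varphi<\varphi$. Put $\kappa=1/(j+1)\leq1/2$. Since $j+1\geq N-j$, the unit prices \eqref{eq:prices} are at most $\kappa$ on $Z$ and at least $\kappa$ elsewhere. So the price of $Q$ exceeds that of $Z$ by at least $\kappa(|Q|-|Z|)+(1-\kappa)\varphi>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Lemmas~\ref{le:engine}(ii) and~\ref{le:exit}, we can apply Lemma~\ref{le:surgery} to the set of all states $x_P$. For each step from $P$ to $Q$ provided by Lemma~\ref{le:progress} it gives
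\[
W(x_Q)+\rho(Q)\leq W(x_P)+\rho(P).
\]
From any path, steps of type (i) lead to a row, because they decrease the length. Flips then lead to $R_K$. With Lemma~\ref{le:barriers} we obtain, for every path $P\neq R_K$,
\[
W(x_{R_K})+B_0\leq W(x_P)+\rho(P)\leq W(x_P)+B_1 .
\]
Since $B_1<B_0$, the state $x_P$ is not stable.

Let $y$ be a stable state. It has a zero-waste run to some $x_P$. By Theorem~\ref{th:tree} this state is stable, so $P=R_K$, and $d(x_{R_K},y)=0$. At $x_{R_K}$ the crowd players play their unique best response, because $\rho(R_K)>0$. So do players $2$ and $3$, by \eqref{eq:engine} and $e_0\notin R_K$. This remains true if player $1$ goes away. Hence the crowd uses $R_K$ in $y$. The state $x_{R_0}$ costs less than $L+400n$, and therefore
\[
\qPoS(I)\geq\frac{N(L-n)}{L+400n}\geq N-\frac{401n^2}{L}>n-3-\varepsilon .
\]

Now consider a minimizer of the potential $\sum_ec_eH_{n_e}$, where $n_e$ is the number of users of $e$. It is a Nash equilibrium, hence tame. The crowd uses a single path $Q$: otherwise two of its players would each pay less on the other's path than the other does, and one of them could improve. Comparing with $x_{R_0}$ gives $H_N|Q|\leq H_NL+400n$. The engine pays less than $400n$, so the social cost is at most $L+800n$. Every path has length at least $L$ (Appendix~\ref{app:geometry}), and leaving $G$ does not shorten it, so the optimum is at least $L$. Thus $\asy~\PoA(I)<1+\varepsilon$.

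Finally, the potential and $W$ are continuous in the edge lengths, and $W$ depends on $q$ only through its support. A sufficiently small change of the lengths therefore creates no new minimizers, and both strict inequalities persist.
\end{proof}

\section{Congestion Games}
In a congestion game a strategy is a set of resources. Each resource has a nonnegative cost that depends on its number of users, and a player pays the sum over her resources. The social cost is the sum of the players' costs. A resource has \emph{slope} $a$ if it costs $ah$ when it has $h$ users.

Here the engine can push players off a resource, and the whole argument needs only zero-waste runs.

\begin{theorem}\label{th:congestion}
Let $\mathcal L$ be a class of cost functions that contains all linear functions of positive slope. Let $I$ be a congestion game with costs in $\mathcal L$ and positive optimum, and let $\varepsilon>0$. There is a congestion game $I'$ with costs in $\mathcal L$ such that
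\[
\qPoS(I')\geq\PoA(I)-\varepsilon
\]
for every regular $q$ in which players $1$ and $2$ of $I'$ can revise together.
\end{theorem}

\begin{proof}
Let $I$ have $n$ players, a worst Nash equilibrium $x$ and an optimum $o$. Let $C>0$ bound the cost of every player in every state. Fix $\delta>0$ and an integer $b\geq4$, and put $D=\lceil C/\delta\rceil$ and $w=n\delta(D+2)$. The game $I'$ has the following players.
\begin{itemize}
\item For each $u\in\{0,1\}^b$ there is a copy of $I$ on its own resources. Player $i$ of this copy has two strategies, $x_i$ and $o_i\cup\{r_{u,i}\}$. The new resource $r_{u,i}$ has slope $\delta$.
\item There are $D$ \emph{pushers}. The home strategy of pusher $j$ consists of a private resource of slope $(b-3)w$ and two resources $a_{j,1},a_{j,2}$ of slope $w$. For each $u$ she also has a strategy $u$. It consists of $r_{u,1},\dots,r_{u,n}$ and of the resources $(j,h,u_h)$, $1\leq h\leq b$, which have slope $w$.
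\item A \emph{leader} has a strategy for each $u$, consisting of the resources $(j,h,1-u_h)$ for all $j$ and $h$.
\item Each player $i\in\{1,2\}$ is either home, on a private resource of slope $4Dw$, or away. When away she uses $a_{1,i},\dots,a_{D,i}$ and a resource of slope $2Dw$ that is common to both away strategies.
\end{itemize}
A pusher pays strictly between $bw$ and $(b+1)w$ for the string chosen by the leader, and more than $(b+1)w$ for any other string. At home she pays $(b-1+f)w$ when $f$ of the players $1,2$ are away. So her best response is the leader's string if $f=2$, and home otherwise. Each of the players $1,2$ prefers home if the other is away, and is indifferent if the other and all pushers are home.

Call a copy \emph{locked} if it plays $x$. Its players then play their unique best response, whatever happens outside the copy. It therefore stays locked along every zero-waste run.

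From any state we can lock any copy $u$ with zero waste. If players $1$ and $2$ are both away, one goes home. Then the pushers go home, and then whichever of $1,2$ is still away. The copies reach equilibria by best responses, and the leader, who is now indifferent, chooses $u$. At this point everybody plays a best response. So players $1$ and $2$ can go away in one step, while all other selected players keep their strategies. The pushers then move to $u$ one by one. Now $r_{u,i}$ costs player $i$ of the copy $\delta(D+1)>C$, and the copy moves to $x$.

Hence every state has a zero-waste run to a state in which all copies are locked. By Theorem~\ref{th:tree}, all copies are locked in every stable state. On the other hand, all copies can play $o$ while the pushers and players $1,2$ stay home. Thus
\[
\qPoS(I')\geq\frac{2^b\,cost(x)}{2^b\,(cost(o)+n\delta)+(2b+7)Dw}.
\]
The theorem follows by choosing first $\delta$ small and then $b$ large.
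\end{proof}

The matching upper bound is \eqref{eq:upper}.

\begin{corollary}
For congestion games with costs in any class containing the linear functions, $\ind~\PoS=\PoA$. For affine costs with nonnegative coefficients the value is $5/2$.
\end{corollary}

\section{Conclusion and Open Questions}
In multicast network design and in congestion games, the worst-case guarantees of logit dynamics rest on the rule that players move one at a time. If one pair may break this rule, with any fixed positive probability, the best stable state can be about as bad as the worst Nash equilibrium. In particular, a small but fixed revision probability does not restore the guarantee as the noise vanishes. Our results concern this limit only, and they do not bound the time needed to reach the stable states.

Our network has many nodes without players. It remains open whether the \ind~\PoS is polynomial in $n$ when every node hosts a player, as in \cite{KM13}. Ring networks \cite{MM15,Pen15} also remain open, and so does the exact value between $n-3$ and $n$. Finally, our instance has four sources. With a single source logit dynamics selects the optimum, and we do not know whether independent learning does so on every graph.

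\appendix
\section{Postponed Proofs and Additional Details}

\subsection{Proof of Lemma~\ref{le:surgery}}\label{app:surgery}
Take a tree of waste $W(x)$ directed towards $x$, and follow it from $y$. Let $z$ be the first state on the way that has a zero-waste run to $X\setminus\{y\}$. Such a state exists, because $x$ is one. The segment from $y$ to $z$ has waste at least $\rho$, and each of its states before $z$ has a zero-waste run to $y$. Delete the transitions of this segment. Add those zero-waste runs and a cheapest run from $x$ to $y$. Every state can now reach $y$, so the resulting graph contains a tree directed towards $y$. Its waste is at most $W(x)-\rho+d(x,y)$. \qed

\subsection{Proof of Lemma~\ref{le:geometry}}\label{app:geometry}
\paragraph*{Part (iii).}
Let $Q^\circ$ be the part of $Q$ up to its first node in $\{t_0,t_1,t\}$, and suppose that it arrives there along $R_{k'}$. No edge changes the position by more than its length. Moreover, $e_0$ and $e_1$ are the shortest ways from $t_0$ and $t_1$ to $t$. Hence $|Q^\circ|\geq L-1$ and $|Q|\geq L_{k'}\geq L$.

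If $Q^\circ$ has no inner node on $R_k$ or $R_{k+1}$, the second alternative holds. Otherwise $Q^\circ$ travels along rungs from one of these rows to $R_{k'}$, so $h\geq|k'-k|-1$. Then $|Q|\geq L_k-(h+1)\Delta$, and \eqref{eq:main-length} gives the first alternative.

\paragraph*{Part (i).}
Contract $e_0$ and $e_1$, so that rows meet only at $s$ and $t$. Every rung is longer than $0.66$. Consecutive rungs of a ladder are more than $0.32$ apart on both rows. Every rung end is more than $0.32$ from both ends of its row. An upper end is more than $0.99$ from $s$, and a lower end is more than $0.99$ from $t$. Consider a cycle of the contracted graph.
\begin{itemize}
\item If it contains both $s$ and $t$, its length is at least $2(L-1)$.
\item If it contains neither, it has an even number of rungs from each ladder. With four or more rungs it is longer than $2.6$. With two it is a face if they are consecutive, and otherwise it is longer than $2\cdot0.66+4\cdot0.32=2.6$.
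\item Suppose that it contains $s$ but not $t$. The opposite case is symmetric. If it has one rung, it is the face $F_0$ of some ladder or is longer than $1.99+2\cdot0.32$. If it has two rungs, they belong to consecutive ladders, and one of its two row segments at $s$ leads to an upper end. It is then longer than $0.32+2\cdot0.66+0.99$. If it has three or more rungs, it is longer than $3\cdot0.66+2\cdot0.32$.
\end{itemize}
So every cycle of the contracted graph is longer than $5/2$ or is the image of a face, and in the latter case it is longer than $1.99$.

The image of a cycle $C$ of $G$ is a nonempty edge-disjoint union of such cycles. If $|C|<5/2$, it must be the image of a single face. Then $C$ differs from that face at most in $e_0$ and $e_1$. These two edges contain no cycle, so $C$ is that face.

\paragraph*{Part (ii).}
Let $P$ start along $R_k$, and consider the point where it first leaves this row. If this point is $t_0$ or $t_1$, then the edge $e_0$ or $e_1$, respectively, defines a detour. It has $\alpha\leq\eta_0$, and $\omega\geq2-\eta_0$ by part (i).

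Otherwise $P$ leaves by rung $i$ of ladder $k$ or ladder $k-1$. The face $F_{i-1}$ of that ladder is ordinary and has length $2$. The path $P$ contains the arc $A$ of this face formed by its segment on $R_k$ and by rung $i$. We have $|A|=p_i-p_{i-1}+r+2\theta i=1+\theta$, except when the rung is the first of ladder $k-1$, in which case $A$ is longer.

From the first node of $A$, follow the complementary arc of the face until it meets $P$ again. Its first edge is not in $P$, and its other nodes lie on the neighbouring row. Before the end of $A$, the path $P$ visits only $R_k$. So the meeting point is the end of $A$ or a later node of $P$. This gives a detour with $\alpha\leq1-\theta$ and $\omega\geq1+\theta$. \qed

\end{document}
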